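# Block EM Converges at Rate $O(n/k)$ in Kullback–Leibler Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the randomized Block EM algorithm of Maskan, Halvachi, Sra and Yurtsever converges at rate $O(n/k)$ in Kullback–Leibler divergence, for $n$ blocks and $k$ iterations, on every finite exponential family with hidden variables. The smallest squared gradient norm decays as $O(n^2/k^2)$, the square of the known rate. We assume neither convexity, nor bounded iterates, nor a Polyak–Łojasiewicz condition. The main tool is a quantitative Sard theorem for log-likelihoods on unbounded parameter sets. The order $1/k$ is sharp exactly when some facet of the mean polytope couples several blocks. On infinite sample spaces, no general rate holds.

## 1 Introduction

Maximum likelihood estimation with hidden variables is a basic instance of Difference of Convex (DC) programming. Let $Z=X\times Y$ be a finite set, and consider the exponential family
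$$P(x,y\mid\theta)\propto\varphi(x,y)\,e^{\langle\theta,T(x,y)\rangle},\qquad\theta\in\mathbb R^m,$$
with base measure $\varphi>0$ and nonconstant statistic $T$. Only $x$ is observed, and $\pi$ denotes its empirical distribution. The problem is
$$\min_{\theta\in\mathbb R^m}\ \mathcal L(\theta):=-\sum_x\pi(x)\log P(x\mid\theta)=f(\theta)-h(\theta),\tag{1}$$
where
$$f(\theta)=\log\sum_{x,y}\varphi(x,y)e^{\langle\theta,T(x,y)\rangle},\qquad h(\theta)=\sum_x\pi(x)\log\sum_y\varphi(x,y)e^{\langle\theta,T(x,y)\rangle}.$$
This template includes Boltzmann machines, latent class models, and log-linear models with hidden variables. The infimum $\mathcal L^\star$ need not be attained.

The DC algorithm (DCA) for (1) is the Expectation Maximization (EM) algorithm. Writing $p_\theta$ for the law of $(x,y)$, Kunstner, Kumar and Schmidt [12] showed that EM satisfies
$$\min_{k\le K}\mathrm{KL}(p_{\theta^{k+1}}\|p_{\theta^k})\le\frac{\mathcal L(\theta^1)-\mathcal L^\star}{K}.\tag{2}$$
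Maskan et al. [15] introduced Block EM, which solves the M-step over one random block out of $n$. For $L$-smooth $f$, they proved
$$\min_{k\le K}\mathbb E\|\nabla\mathcal L(\theta^k)\|^2\le\frac{2nL}{K}\big(\mathcal L(\theta^1)-\mathcal L^\star\big).\tag{3}$$
Pointing to (2), they suggested that the analysis should extend to Bregman divergences.

The question is whether block steps reach points from which a *full* EM step is small in Kullback–Leibler (KL) divergence, and whether they do so at the rate of EM. The obstacle lies at infinity. As probabilities vanish, different blocks can become collinear in the Fisher metric. A full EM step may then gain $\varepsilon$ while every block step gains only $O(\varepsilon^2)$. Summing the gains therefore gives only $O(1/\sqrt K)$.

We show that the slow steps are confined to a small set of likelihood values, and use this to answer the question. Our contributions are as follows:

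- **The KL rate.** On every finite exponential family, Block EM has rate $O(n/K)$ in KL divergence and $O(n^2/K^2)$ in squared gradient norm, for the best iterate. Its likelihood converges at rate $O(n/k)$ almost surely (Theorem 3). The same orders in $K$ hold for the ECM algorithm.
- **A Sard theorem without compactness.** On a sublevel set, the values of $\mathcal L$ at points with $\|\nabla\mathcal L\|<\varepsilon$ have total length $O(\varepsilon)$, uniformly in the base measure (Theorem 2).
- **Sharpness.** The order $1/K$ can be improved for all data if and only if every facet of the mean polytope involves a single block (Theorem 5). The literal analogue of (2) is false. The constant can be exponential in $m$, and finiteness of $Z$ cannot be dropped (Section 4).

## 2 Related Work

### 2.1 Related Work on Block EM

Meng and Rubin [17] introduced ECM, which replaces the M-step by a sweep of conditional maximizations. Celeux et al. [2] proposed a component-wise EM for mixtures. Chrétien and Hero [3] studied boundary cluster points of EM through its proximal form. These guarantees are asymptotic.

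Kumar and Schmidt [11] gave an $O(1/K)$ bound on the squared gradient norm for EM. The bounds (2) and (3) are the closest predecessors of our result. We know of no earlier rate for Block EM or ECM in the KL length of the full EM step.

### 2.2 Related Work on Block DCA

Our stationarity measure is the gap that Yurtsever and Sra [24] used for the convex-concave procedure. Maskan et al. [15] observed that their block analysis does not apply to it when $f$ is not separable.

Fatemi et al. [7] extended the Euclidean $O(n/K)$ bound to multi-block DC functions and generalized smoothness. Gratton and Toint [9] showed that, for general smooth DC functions, DCA has the same worst-case order as steepest descent. An improvement of (3) must therefore use the structure of (1).

### 2.3 Other Work on Rates at Infinity and Near-Critical Values

Analyses based on the Kurdyka–Łojasiewicz inequality [1, 22] require a finite cluster point. Rates of order $1/k$ are known in special settings, including AdaBoost [20], Sinkhorn's algorithm [14] and tabular softmax policy gradient [16]. These use convexity or gradient domination. The role of faces of the mean polytope in the nonexistence of maximum likelihood estimates is classical; see [8].

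Yomdin [23] bounded the near-critical values of a polynomial on a ball, with a bound that grows with the radius. Kurdyka, Orro and Simon [13] proved a qualitative Sard theorem at infinity. Like these works, we integrate the gradient along a curve that meets each relevant level. In Appendix A we control that curve by Bézout's theorem, following D'Acunto and Kurdyka [4]. Our estimates do not depend on the length of the curve, which can be infinite.

## 3 Block EM in KL Divergence

We first fix notation. Let $q_\theta(x,y)=\pi(x)P(y\mid x,\theta)$ be the distribution computed in the E-step. Then
$$\nabla\mathcal L(\theta)=\mathbb E_{p_\theta}T-\mathbb E_{q_\theta}T.$$
If $R$ is the diameter of $T(Z)$, then $\|\nabla\mathcal L\|\le R$, and $f$ is $L$-smooth with $L=R^2/4$. A displacement $u$ improves the EM surrogate by
$$G_\theta(u):=\langle\nabla h(\theta),u\rangle-f(\theta+u)+f(\theta)=\mathbb E_{q_\theta}\langle u,T\rangle-\log\mathbb E_{p_\theta}e^{\langle u,T\rangle}.$$
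Convexity of $h$ gives $\mathcal L(\theta+u)\le\mathcal L(\theta)-G_\theta(u)$. The coordinates of $\theta$ are partitioned into $n$ blocks.

> **Algorithm 1: Block EM [15]**
>
> **Input:** $\theta^1\in\mathbb R^m$. For $k=1,2,\dots$:
> 1. Draw $i_k$ uniformly from $\{1,\dots,n\}$, independently of the past.
> 2. Let $u^k$ maximize $G_{\theta^k}$ over vectors supported on block $i_k$.
> 3. Set $\theta^{k+1}=\theta^k+u^k$.

As in [15], we take the maximizers in step 2 to exist; Remark 2 relaxes this. Write $\mathcal L_k=\mathcal L(\theta^k)$ and $g_k=\|\nabla\mathcal L(\theta^k)\|$, and let $\mathbb E_k$ denote expectation given $\theta^1,\dots,\theta^k$. Comparing $u^k$ with a block gradient step gives the descent inequality of [15]:
$$\mathcal L_{k+1}\le\mathcal L_k-d_k,\qquad 0\le d_k\le\frac{g_k^2}{2L},\qquad\mathbb E_kd_k=\frac{g_k^2}{2nL},\tag{4}$$
where $d_k=\|\nabla_{i_k}\mathcal L(\theta^k)\|^2/(2L)$. In particular, $\mathcal L_k$ decreases to a limit $\mathcal L_\infty\ge0$, which may be random.

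Let $\pi_{\min}$ be the smallest positive value of $\pi$, and put
$$\kappa:=1+\mathcal L(\theta^1)/\pi_{\min},\qquad\Omega_\kappa:=\{\theta:\ P(x\mid\theta)>e^{-\kappa}\text{ whenever }\pi(x)>0\}.$$
Every term of the sum defining $\mathcal L$ is nonnegative. Hence $\Omega_\kappa$ contains the sublevel set $\{\mathcal L\le\mathcal L_1\}$, and with it all iterates. This set is in general unbounded. On it, $q_\theta\le e^\kappa p_\theta$.

### 3.1 Convergence Guarantees for Block EM

**Definition 1.** The *KL gap* is $\mathrm{gap}(\theta):=\sup_{u\in\mathbb R^m}G_\theta(u)$.

If the full EM update $\theta^+$ of $\theta$ exists, then $\nabla f(\theta^+)=\nabla h(\theta)$, and so $\mathrm{gap}(\theta)=\mathrm{KL}(p_{\theta^+}\|p_\theta)$. This is the quantity in (2). With complete data, $h$ is affine and $\mathrm{gap}=\mathcal L-\mathcal L^\star$.

Choose $H\ge1$ such that the convex hull of any subset of $\{\pm(1,T(z)):z\in Z\}$ either contains the origin or has distance at least $1/H$ from it. This constant depends only on $T$. The following lemma is an error bound in the spirit of Hoffman [10].

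**Lemma 1.** *For all $\theta\in\Omega_\kappa$,*
$$\frac{\|\nabla\mathcal L(\theta)\|^2}{2L}\le\mathrm{gap}(\theta)\le\kappa H\,\|\nabla\mathcal L(\theta)\|.$$

*Proof.* The lower bound follows by taking $u=-\nabla\mathcal L(\theta)/L$.

For the upper bound, write $p=p_\theta$ and $q=q_\theta$. Consider the vectors $\delta\in\mathbb R^Z$ such that each $\delta_z$ lies between $0$ and $q(z)-p(z)$, and
$$\sum_z\delta_z\,(1,T(z))=(0,-\nabla\mathcal L(\theta)).\tag{5}$$
They form a compact set containing $q-p$. Take one of least $\ell_1$ norm.

The origin is not a convex combination of the vectors $\mathrm{sign}(\delta_z)(1,T(z))$ with $\delta_z\ne0$. Otherwise we could shrink each $|\delta_z|$ by a small multiple of its weight in that combination, preserving (5). By the definition of $H$, and since $|q-p|\le e^\kappa p$, we obtain
$$\|\delta\|_1\le H\|\nabla\mathcal L(\theta)\|,\qquad|\delta_z|\le e^\kappa p(z).\tag{6}$$

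The vector $q'=p+\delta$ is a probability distribution with $\mathbb E_{q'}T=\mathbb E_qT$ and $q'\le e^\kappa p$. The Gibbs variational inequality gives, for every $u$,
$$G_\theta(u)\le\mathrm{KL}(q'\|p)=\sum_z\Big(q'(z)\log\frac{q'(z)}{p(z)}-q'(z)+p(z)\Big).$$
A term with $\delta_z\le0$ is at most $|\delta_z|$. A term with $\delta_z>0$ equals $\int_{p(z)}^{q'(z)}\log(s/p(z))\,ds\le\kappa\delta_z$. Thus $\mathrm{gap}(\theta)\le\kappa\|\delta\|_1$. ∎

Lemma 1 and (3) give a KL rate of $O(\sqrt{n/K})$. To improve it, we bound the set of *near-critical values*
$$V_\varepsilon:=\{\mathcal L(\theta):\ \theta\in\Omega_\kappa,\ \|\nabla\mathcal L(\theta)\|<\varepsilon\}.$$

We use two o-minimal structures. The first is $\mathbb R_{\exp}$, the real field with the exponential [21]. The second is $\mathbb R_{\rm an}^{\mathbb R}$, the real field with all real powers and all analytic functions restricted to compact boxes [18]. We need four published facts. The first two hold in both structures [5].

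- **(F1) Choice.** A definable family of nonempty sets has a definable selection.
- **(F2) Monotonicity.** In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals. On each interval the function is $C^1$, and is constant or strictly monotone.
- **(F3) Power growth [18].** A function on $(0,\eta)$ definable in $\mathbb R_{\rm an}^{\mathbb R}$ either vanishes near $0$, or is asymptotic to $cs^r$ as $s\downarrow0$, for some $c\neq0$ and $r\in\mathbb R$.
- **(F4) Preparation [6].** For a family of functions of one variable definable in $\mathbb R_{\rm an}^{\mathbb R}$, there is a constant $M_1$ with the following property. Each domain splits into at most $M_1$ points and intervals. On each interval the function equals $\alpha|\lambda-\zeta|^r\omega(\lambda)$, where $\alpha,\zeta,r$ are constants, $|r|\le M_1$, and $1/2<\omega<3/2$.

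**Theorem 2.** *There is a constant $M\ge1$, depending only on $T$, such that for all $\varphi$, $\pi$, $\kappa\ge1$ and $\varepsilon>0$, the set $V_\varepsilon$ is a union of at most $M$ intervals of total length at most $M\kappa\varepsilon$.*

*Proof.* Points count as intervals. There are finitely many possible supports of $\pi$, so we fix one and let $x$ range over it.

*Step 1: observed probabilities in a fixed range.* Given numbers $c_x>0$, let
$$U=\{\theta:\ \|\nabla\mathcal L(\theta)\|<\varepsilon,\ \ e^{-1}\le c_xP(x\mid\theta)\le1\text{ for all }x\}.$$
We claim that every interval contained in $\mathcal L(U)$ has length at most $M_2\varepsilon$, where $M_2$ depends only on $T$.

On $U$, the function $\mathcal L$ differs by a constant from
$$F(\theta)=-\sum_x\pi(x)\log\big(c_xP(x\mid\theta)\big)\in[0,1].$$
Use the coordinates $t_j=e^{\theta_j}$. Both $P(x\mid\theta)$ and $\nabla\mathcal L(\theta)$ are rational functions of real powers of the $t_j$, and $F$ uses the logarithm only on $[e^{-1},1]$. In these coordinates, $U$ and $F$ are therefore definable in $\mathbb R_{\rm an}^{\mathbb R}$, jointly with the parameters $(\varphi,\pi,c,\varepsilon)$.

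By (F1), choose $\theta(\lambda)\in U$ with $F(\theta(\lambda))=\lambda$ for each $\lambda\in F(U)$, so that the functions $t_j(\lambda)$ form a definable family. Apply (F2) and (F4) to each $t_j$. Collect all break points and all centers $\zeta$ in a set $\Lambda$. After enlarging $M_1$, we have $|\Lambda|\le M_1$ for all parameter values.

Let $I\subseteq F(U)$ be an interval of positive length, and let $J$ be the middle third of the longest component of $I\setminus\Lambda$. Then
$$|J|\ge\frac{|I|}{3(M_1+1)},\qquad\mathrm{dist}(J,\Lambda)\ge|J|.$$
For each $\zeta\in\Lambda$, the quantity $|\lambda-\zeta|$ varies by a factor of at most $2$ on $J$. By (F4), the monotone function $\theta_j=\log t_j$ has variation at most $M_1\log2+\log3\le M_1+2$ on $J$. Hence
$$|J|=\int_J\langle\nabla\mathcal L(\theta(\lambda)),\theta'(\lambda)\rangle\,d\lambda\le\varepsilon\,m(M_1+2).$$
This proves the claim.

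*Step 2: the whole of $\Omega_\kappa$.* All objects in the definition of $V_\varepsilon$ are definable in $\mathbb R_{\exp}$, jointly with $(\varphi,\pi,\kappa,\varepsilon)$. By (F1), select for each $\ell\in V_\varepsilon$ a point $\bar\theta(\ell)\in\Omega_\kappa$ with value $\ell$ and gradient norm below $\varepsilon$. By (F2), $V_\varepsilon$ splits into at most $M_0$ intervals on which all the functions $-\log P(x\mid\bar\theta(\ell))$ are monotone. Here $M_0$ depends only on $T$.

These functions take values in $[0,\kappa)$. Each interval thus splits into at most $1+|X|\kappa$ subintervals on which their integer parts $j_x$ are constant. Step 1, with $c_x=e^{j_x}$, bounds the length of each subinterval by $M_2\varepsilon$. The total length is at most $M_0(1+|X|\kappa)M_2\varepsilon$. ∎

We now turn to the main result.

**Theorem 3.** *There is a constant $C$, depending only on $T$, such that Block EM has the following guarantees for every base measure, data distribution, block partition and starting point.*

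*(i) For every $\varepsilon>0$,*
$$\mathbb E\,\#\{k:g_k\ge\varepsilon\}\le\frac{Cn\kappa}{\varepsilon},\qquad\mathbb E\,\#\{k:\mathrm{gap}(\theta^k)\ge\varepsilon\}\le\frac{Cn\kappa^2}{\varepsilon}.$$

*(ii) For every $K\ge1$,*
$$\mathbb E\Big[\min_{k\le K}\mathrm{gap}(\theta^k)\Big]\le\frac{Cn\kappa^2}{K},\qquad\mathbb E\Big[\min_{k\le K}\|\nabla\mathcal L(\theta^k)\|^2\Big]\le\frac{Cn^2\kappa^2}{K^2}.$$

*(iii) Almost surely, $\limsup_{k\to\infty}k\,(\mathcal L_k-\mathcal L_\infty)\le Cn\kappa^2$.*

*Proof.* (i) Fix $\eta\le2R$, and let $S_\eta=\{k:\eta/2\le g_k<\eta\}$. By (4), the intervals $(\mathcal L_k-d_k,\mathcal L_k]$ are pairwise disjoint. For $k\in S_\eta$, they lie in $V_\eta+[-\eta^2/(2L),0]$. Theorem 2 therefore gives, on every sample path,
$$\sum_{k\in S_\eta}d_k\le M\kappa\eta+\frac{M\eta^2}{2L}.$$
The event $k\in S_\eta$ is determined by $\theta^k$, and on it $\mathbb E_kd_k\ge\eta^2/(8nL)$. Taking expectations,
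$$\mathbb E|S_\eta|\le\frac{8nLM\kappa}{\eta}+4nM\le\frac A\eta,\qquad A:=8nM(L\kappa+R).$$
For $\eta>2R$, the set $S_\eta$ is empty. Summing over $\eta=2^j\varepsilon$ with $j\ge1$ yields
$$\mathbb E\,\#\{k:g_k\ge\varepsilon\}\le A/\varepsilon.\tag{7}$$
By Lemma 1, $\mathrm{gap}(\theta^k)\ge\varepsilon$ implies $g_k\ge\varepsilon/(\kappa H)$. This gives the second bound.

(ii) The iterates stay in $\Omega_\kappa$, so (7) also holds for the run started at any iteration, conditionally on the past. Let $\varepsilon\le R$, and set $b=\lceil2A/\varepsilon\rceil$. Since $A\ge R$, we have $b\le3A/\varepsilon$.

By Markov's inequality, $b$ consecutive iterates all have $g_k\ge\varepsilon$ with conditional probability at most $1/2$. Hence
$$\mathbb P\Big(\min_{k\le K}g_k\ge\varepsilon\Big)\le2^{-\lfloor K/b\rfloor}\le2^{\,1-K\varepsilon/(3A)}.$$
For $\varepsilon>R$, the probability is zero. Integration gives $\mathbb E\min_{k\le K}g_k\le9A/K$ and $\mathbb E\min_{k\le K}g_k^2\le75A^2/K^2$. Lemma 1 gives the bound on the gap.

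(iii) Let $\xi_k=2Ld_k/g_k^2$, with $\xi_k=1/n$ if $g_k=0$. Then $\xi_k\in[0,1]$ and $\mathbb E_k\xi_k=1/n$. By the strong law for bounded martingale differences, the averages of the $\xi_k$ tend to $1/n$ almost surely. Fix such a sample path, and put $s_k=\mathcal L_k-\mathcal L_\infty$. We may assume that all $s_k$ are positive.

For $0<s\le s_1$, define
$$\gamma(s)=\inf\{\|\nabla\mathcal L(\theta)\|:\ \mathcal L(\theta)=\mathcal L_\infty+s\}.$$
These level sets are nonempty and lie in $\Omega_\kappa$. By (F2), $\gamma$ is either nondecreasing or strictly decreasing near $0$. In the first case, $(\mathcal L_\infty,\mathcal L_\infty+s]\subseteq V_\varepsilon$ for small $s$ and every $\varepsilon>\gamma(s)$. Theorem 2 then gives
$$\gamma(s)\ge\frac{s}{M\kappa}.$$
In the second case, $\gamma$ is bounded away from zero near $0$, so the same inequality holds for small $s$. Thus, for large $k$,
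$$\frac1{s_{k+1}}-\frac1{s_k}\ge\frac{d_k}{s_k^2}\ge\frac{\xi_k}{2LM^2\kappa^2}.$$
Summing gives $\limsup ks_k\le2nLM^2\kappa^2$. ∎

**Remark 1.** The sample size enters only through $\pi_{\min}$, so the theorem also covers population likelihoods. Since $n\le m$, the factor $n$ could be absorbed into $C$; we keep it for comparison with (3). Placing the minimum outside the expectation costs at most a logarithm in the KL bound. Indeed, Lemma 1 and (7) give
$$\frac1K\sum_{k\le K}\mathbb E\,\mathrm{gap}(\theta^k)\le\frac{\kappa H}{K}\int_0^R\min\{K,A/\varepsilon\}\,d\varepsilon\le\frac{\kappa HA(1+\log K)}{K}.$$

**Remark 2.** The proof uses only (4). It therefore covers randomized coordinate gradient descent, and inexact block M-steps that do at least as well.

It also covers ECM [17], which performs one E-step and then maximizes over the $n$ blocks in turn. Let $\theta^{(i)}$ be the point after $i$ of these maximizations. The $i$-th one improves the surrogate by $e_i=\mathrm{KL}(p_{\theta^{(i)}}\|p_{\theta^{(i-1)}})$, and it enforces $\nabla_if(\theta^{(i)})=\nabla_ih(\theta^{(0)})$. Pinsker's inequality gives
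$$\|\nabla_i\mathcal L(\theta^{(0)})\|=\|\nabla_if(\theta^{(0)})-\nabla_if(\theta^{(i)})\|\le R\sum_j\sqrt{e_j/2}.$$
So a sweep decreases $\mathcal L$ by at least $\sum_je_j\ge\|\nabla\mathcal L(\theta^{(0)})\|^2/(2n^2L)$. Theorem 3 thus holds for ECM, with $n^2$ in place of $n$ and with $k$ counting sweeps.

#### 3.1.1 Explicit Constants for Integer Statistics

The constant in Theorem 3 is not explicit. A second argument gives an explicit one at the cost of a logarithm. Its proof is in Appendix A.

**Theorem 4.** *Suppose that $T$ takes values in $\{0,\dots,D\}^m$. There is an absolute constant $c$ such that, for all $\varepsilon\in(0,1]$,*
$$\mathbb E\,\#\{k:\mathrm{gap}(\theta^k)\ge\varepsilon\}\le(2|Z|mD)^{cm}\,\frac{n\kappa\,(\kappa+\log(1/\varepsilon))}{\varepsilon}.$$

#### 3.1.2 Faster Rates Under a Condition on Facets

The *mean polytope* is $\mathcal P=\mathrm{conv}\,T(Z)$. We call a facet of $\mathcal P$ *local* if it is the set of maximizers of $\langle u,\cdot\rangle$ over $\mathcal P$ for some $u$ supported on one block.

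For example, take binary $x,y$ and $T=(x,y,xy)$, with three blocks. The facet given by $xy\ge0$ is local, and the facet given by $xy\le x$ is not.

**Theorem 5.**

*(a) If every facet is local, then for all data and starting points, almost surely $\mathcal L_K-\mathcal L_\infty=o(1/K)$ and $\min_{k\le K}\mathrm{gap}(\theta^k)=o(1/K)$.*

*(b) Suppose that a facet $\mathcal F$ is not local. Let the data be completely observed and uniform on $Z_{\mathcal F}=T^{-1}(\mathcal F)$. Then, for every starting point and every sequence of blocks,*
$$\limsup_{K\to\infty}\ K\min_{k\le K}\mathrm{gap}(\theta^k)>0.$$

*Proof.* In this proof, constants may depend on the instance and on $\mathcal L_\infty$.

(a) Let $\sigma_1,\dots,\sigma_r:Z\to[0,1]$ be the scaled slacks of the facet inequalities. Each is an affine function of one block of $T$. Define
$$\mu_j=\mathbb E_{p_\theta}\sigma_j>0,\qquad a_j=\mathbb E_{q_\theta}\sigma_j-\mu_j,\qquad\Gamma(\theta)=\sum_ja_j^2/\mu_j.$$
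For $|\tau|\le1$, tilting $p_\theta$ by $e^{\tau\sigma_j}$ is a step within one block. It improves the surrogate by at least $\tau a_j-\tau^2\mu_j$, because $e^v\le1+v+v^2$ for $|v|\le1$. Since $|a_j|\le e^\kappa\mu_j$, we may take $\tau=a_j/(2e^\kappa\mu_j)$. Therefore, whenever the block of the largest term of $\Gamma(\theta^k)$ is drawn,
$$\mathcal L_k-\mathcal L_{k+1}\ge\frac{\Gamma(\theta^k)}{4re^\kappa}.\tag{8}$$

By Farkas' lemma, every $w\in\mathbb R^m$ has a representation
$$\max_{z'}\langle w,T(z')\rangle-\langle w,T(z)\rangle=\sum_jc_j\sigma_j(z),\qquad c_j\ge0.\tag{9}$$
It follows that $\langle\nabla\mathcal L,w\rangle=\sum_jc_ja_j$. Applying this to the coordinate vectors gives $\|\nabla\mathcal L\|=O(\sqrt\Gamma)$.

Put $s_k=\mathcal L_k-\mathcal L_\infty$, and suppose that all $s_k$ are positive. On $\Omega_\kappa$, both $\mathcal L$ and $\Gamma$ are definable in $\mathbb R_{\rm an}^{\mathbb R}$ as functions of $t_j=e^{\theta_j}$. By (F1), choose $\theta(s)$ on the level $\mathcal L=\mathcal L_\infty+s$ such that $\Gamma(\theta(s))$ is within $s^2$ of the infimum of $\Gamma$ on that level.

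Apply (F3) to each $t_j(s)$, and then to its relative deviation from the leading term. By (F2) and l'Hôpital's rule, the resulting expansions can be differentiated. Thus, for some $w\in\mathbb R^m$ and $\beta\in(0,1)$,
$$\theta(s)=w\log(1/s)+O(1),\qquad\theta'(s)=-w/s+O(s^{\beta-1}).$$
After decreasing $\beta$, every $z$ that does not maximize $\langle w,T\rangle$ has $p_{\theta(s)}(z)=O(s^\beta)$. If $c_j>0$ in (9), then $\sigma_j$ vanishes at all maximizers, so $\mu_j=O(s^\beta)$. Since $|a_j|\le\sqrt{\mu_j\Gamma}$, we get
$$1=\langle\nabla\mathcal L(\theta(s)),\theta'(s)\rangle=O\big(s^{\beta/2-1}\sqrt{\Gamma(\theta(s))}\big).$$
Hence $\Gamma\ge c's^{2-\beta}$ on the whole level, for some $c'>0$ and all small $s$.

By the strong law, (8) applies along a set of iterations of density $1/n$. For large $k$, each such iteration increases $s_k^{\beta-1}$ by at least a fixed constant. Therefore $s_k=O(k^{-1/(1-\beta)})=o(1/k)$. This conclusion is trivial if some $s_k$ is zero.

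Finally, for large $K$, the block with the largest partial gradient is drawn at least $K/(3n)$ times between $K/2$ and $K$. At those iterations $d_k\ge g_k^2/(2nL)$. So $\min_{k\le K}g_k^2=O(s_{\lfloor K/2\rfloor}/K)=o(K^{-2})$, and Lemma 1 completes the proof of (a).

(b) Translate $T$ so that its average over $Z_{\mathcal F}$ is zero. Then $0\in\mathcal F$, and $\mathcal L$ equals $f$ up to a constant.

If $u$ is supported on one block and $\langle u,T\rangle$ vanishes on $Z_{\mathcal F}$, then it vanishes on $Z$. Otherwise $u$ or $-u$ would show that $\mathcal F$ is local. Seminorms with the same kernel are equivalent in finite dimension, so all single-block vectors satisfy
$$\max_Z|\langle u,T\rangle|\le C_1\max_{Z_{\mathcal F}}|\langle u,T\rangle|.\tag{10}$$
Such a function $\langle u,T\rangle$ is either zero or takes both signs. Hence the block maximizers exist.

Block optimality gives $\Delta_k:=\mathcal L_k-\mathcal L_{k+1}=\mathrm{KL}(p_{\theta^{k+1}}\|p_{\theta^k})$. Also,
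$$\log\frac{p_{\theta^{k+1}}(z)}{p_{\theta^k}(z)}=\langle u^k,T(z)\rangle+\Delta_k.$$
On $Z_{\mathcal F}$, all these probabilities exceed $e^{-\kappa}$. By Pinsker's inequality, the left side is $O(\sqrt{\Delta_k})$ there. Since $\Delta_k\le\mathcal L_1$, inequality (10) extends this to all of $Z$:
$$\max_Z|\langle u^k,T\rangle|+\max_Z\Big|\log\frac{p_{\theta^{k+1}}}{p_{\theta^k}}\Big|\le C_2\sqrt{\Delta_k}.\tag{11}$$

Now put $s_k=\mathrm{gap}(\theta^k)=\mathcal L_k-\mathcal L^\star$, which is nonincreasing. The conditional law $p_\theta(\cdot\mid Z_{\mathcal F})$ is a limit of members of the family. For a fixed $z_0\notin Z_{\mathcal F}$, this gives $s_k\ge-\log p_{\theta^k}(Z_{\mathcal F})\ge p_{\theta^k}(z_0)$. By (11),
$$\log(1/s_K)\le O(1)+C_2\sum_{k<K}\sqrt{\Delta_k}.$$
Suppose that $s_k=o(1/k)$. By Cauchy–Schwarz, the terms with $2^j\le k<2^{j+1}$ sum to at most $(2^js_{2^j})^{1/2}$, which tends to zero. The right side is then $o(\log K)$, while the left side eventually exceeds $\log K$. This is a contradiction. ∎

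## 4 Examples

In this section we show that the form and the scope of Theorem 3 are necessary. Each example holds for every sequence of blocks.

### 4.1 The Literal Analogue of (2) Fails

Take the setting of Theorem 5(b). Since $0$ lies in the relative interior of $\mathcal F$, there is a $\bar\theta$ such that $T$ has mean zero under $p_{\bar\theta}(\cdot\mid Z_{\mathcal F})$. Start at $\theta^1=\bar\theta+\tau w$, where $w$ is an outer normal of $\mathcal F$, and let $\tau\to\infty$. Then
$$\Delta:=\mathcal L_1-\mathcal L^\star=-\log p_{\theta^1}(Z_{\mathcal F})\to0,\qquad g_1\le R\Delta.$$
The gradient lies in the span of $T(Z)$. Convexity and (11) therefore give $\Delta_k\le|\langle\nabla\mathcal L(\theta^k),u^k\rangle|=O(g_k\sqrt{\Delta_k})$, uniformly in $\tau\ge0$. Thus $\Delta_k=O(g_k^2)$, and Pinsker's inequality gives $g_{k+1}=O(g_k)$.

For fixed $K$, the first $K$ steps decrease $\mathcal L$ by $O(\Delta^2)$ in total. Hence
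$$\frac{\min_{k\le K}\mathrm{gap}(\theta^k)}{\mathcal L(\theta^1)-\mathcal L^\star}\longrightarrow1.$$
No bound of the form $Cn(\mathcal L(\theta^1)-\mathcal L^\star)/K$ can hold, even if $C$ depends on the model and the data.

### 4.2 The Constant Can Be Exponential

Let $D\ge2$ be an integer, $Z=\{0,\pm1,\dots,\pm m\}$ and $\varphi\equiv1$. Define $T$ by
$$T(0)=0,\qquad\langle\theta,T(\pm j)\rangle=\pm v_j,\qquad v_j:=\theta_j-D\theta_{j-1},$$
with $\theta_0=0$. Observe $z=0$, and use blocks of size one. Then $\mathcal L=\log(1+2\sum_j\cosh v_j)$.

Start from $\theta_j=D^{j-1}$, where $v=(1,0,\dots,0)$. Since $\mathcal L$ never increases, $|v_j|\le1$ throughout. Each step therefore changes $\theta_m$ by at most $2$. For $k\le D^{m-1}/4$,
$$\tfrac12D^{m-1}\le\theta_m=\sum_jD^{m-j}v_j\le2D^{m-1}\max_j|v_j|.$$
So $\max_j|v_j|\ge1/4$, which gives $\mathrm{gap}(\theta^k)\ge1/(49m)$.

Here $\kappa=O(1+\log m)$, so $C\ge D^{m-1}/\mathrm{poly}(m)$. After a translation, $T$ takes values in $\{0,\dots,2D\}^m$. The exponent of $D$ in Theorem 4 is therefore optimal up to the constant $c$.

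### 4.3 Infinite Sample Spaces

**Smoothness of $f$ is not enough.** Let $T$ take the values $(0,0)$ and $\pm(1,-1)$ with weight $1$. Let it also take the values $(-a_j,-a_j)$ with weight $2^{-j}$, for $j\ge1$ and $0<a_j\le1$. The statistic is bounded, so $f$ is smooth. Observing $T=(0,0)$ gives
$$e^{\mathcal L(\theta)}=1+2\cosh(\theta_1-\theta_2)+\sum_j2^{-j}e^{-a_j(\theta_1+\theta_2)}.$$
Start from $\theta^1=0$ with two blocks. Then $e^{\mathcal L}\le4$ forces $|\theta_1-\theta_2|\le1$, so each step has length at most $2$. Since $\mathcal L^\star=\log3$,
$$\mathrm{gap}(\theta^k)\ge\tfrac14\sum_j2^{-j}e^{-2ka_j}.$$
Given any sequence $\varepsilon_k\to0$, choose increasing integers $k_j\ge1$ such that $\varepsilon_k\le2^{-j}/22$ for $k\ge k_j$. Set $a_j=1/(2k_j)$. For $k_{j-1}\le k\le k_j$, the gap is at least $2^{-j}/11\ge\varepsilon_k$. Convergence can thus be arbitrarily slow.

**A Gaussian model in which Block EM stalls.** Let $x_1\sim N(\theta_1,1)$, $x_2\sim N(\theta_2,1)$ and a hidden $y\sim N(0,(\theta_1+\theta_2)^{-1})$ be independent. This is a natural exponential family on $\{\theta_1+\theta_2>0\}$, with $T_i=x_i-y^2/2$. Observe $x=(-2,-2)$.

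Up to a constant, the EM surrogate is $\frac12\|\theta-x\|^2$ plus the Bregman divergence of $-\frac12\log(\theta_1+\theta_2)$. Each block step therefore moves its coordinate toward $-2$. From $\theta^1=(-1,2)$, all iterates have $\theta_1\le-1$, and hence $\theta_2>1$.

Replacing both coordinates by their average leaves the Bregman term at zero and improves the surrogate by $(\theta_2-\theta_1)^2/4$. So $\mathrm{gap}(\theta^k)\ge1$ for all $k$. The hidden variable acts as a barrier, and it reproduces the classical failure of coordinate descent under a coupled constraint.

## 5 Conclusions

We showed that Block EM has a KL rate of order $1/K$ on every finite exponential family, and that its best squared gradient norm is of order $1/K^2$. Both results follow from a bound on near-critical likelihood values that requires no compactness. The facets of the mean polytope determine whether the order is sharp.

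The constant-free guarantee of EM does not survive the passage to blocks, and no general Bregman extension holds beyond finite sample spaces. Our KL bounds concern the best iterate and the number of bad iterates. We leave open whether the gap of the last iterate is also $O(1/k)$.

## A Proof of Theorem 4

We bound $H$, the number of intervals in $V_\varepsilon$, and their total length.

**The constant $H$.** Consider a convex hull as in the definition of $H$ that misses the origin. Its nearest point to the origin is the projection of the origin onto the affine hull of some linearly independent integer vectors $v_0,\dots,v_j$ of the form $\pm(1,T(z))$, with $j\le m$. The squared distance is a ratio of Gram determinants:
$$\frac{\det\mathrm{Gram}(v_0,\dots,v_j)}{\det\mathrm{Gram}(v_1-v_0,\dots,v_j-v_0)}.$$
The numerator is at least $1$. By Hadamard's inequality, the denominator is at most $(9mD^2)^m$. So we may take $H=(3D\sqrt m)^m$.

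**The number of intervals.** Use the coordinates $t_j=e^{\theta_j}$, and let $x$ range over the support of $\pi$. The symbol $\nabla\mathcal L$ still denotes the gradient in $\theta$. Put
$$S=\sum_z\varphi(z)t^{T(z)},\qquad S_x=\sum_y\varphi(x,y)t^{T(x,y)},\qquad B=S\prod_xS_x.$$
The polynomial $B$ has degree at most $d:=(|X|+1)mD$. Let $U$ be the set of $t$ for which $\theta\in\Omega_\kappa$ and $\|\nabla\mathcal L\|<\varepsilon$. It is the set where all the polynomials
$$t_j,\qquad S_x-e^{-\kappa}S,\qquad(\varepsilon^2-\|\nabla\mathcal L\|^2)B^2$$
are positive. We may assume that $U$ is nonempty. The product $Q$ of these polynomials has degree at most $3d$.

The set $U$ is a union of components of $\{Q\ne0\}$, which is homeomorphic to $\{(t,\nu):\nu Q(t)=1\}$. Milnor [19] proved that a real algebraic set in $\mathbb R^{m+1}$ defined in degree at most $e$ has at most $e(2e-1)^m$ components. Hence $V_\varepsilon=\mathcal L(U)$ is a union of at most $(7d)^{m+1}$ intervals.

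**A curve meeting almost every level.** On $U\times\mathbb R$, define
$$\Phi(t,\nu)=\nabla_t\big(\tfrac12\|t\|^2-\log Q(t)\big)-\nu\,\nabla_t\mathcal L.$$
By the theorems of Sard and Fubini, we can choose a regular value $b\in\mathbb R^m$ of $\Phi$ with one further property. For every $z$ and almost every $s$, the pair $(b,s)$ is a regular value of the map $(\Phi,p_\theta(z))$.

Then $\mathcal C=\Phi^{-1}(b)$ is a smooth curve. After clearing denominators, the $m+1$ equations $\Phi=b$ and $p_\theta(z)=s$ have degree at most $5d$. By Bézout's bound on nondegenerate solutions, for almost every $s$ at most $(5d)^{m+1}$ points of $\mathcal C$ satisfy $p_\theta(z)=s$.

The function $\frac12\|t\|^2-\log Q-\langle b,t\rangle$ has compact sublevel sets in $U$. It therefore attains a minimum on $U\cap\{\mathcal L=\ell\}$ for each $\ell\in V_\varepsilon$. If $\ell$ is a regular value of $\mathcal L$, the minimizer and its Lagrange multiplier form a point of $\mathcal C$. Thus $\mathcal L(\mathcal C)$ contains almost all of $V_\varepsilon$.

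**The total length.** We have $\mathrm d\log p_\theta(z)=\langle T(z)-\nabla f(\theta),\mathrm d\theta\rangle$. By (5), $\mathrm d\mathcal L=-\sum_z\delta_z\,\mathrm d\log p_\theta(z)$. The bounds (6) then give, on $U$,
$$|\mathrm d\mathcal L|\le\sum_z\min\Big\{e^\kappa,\frac{H\varepsilon}{p_\theta(z)}\Big\}\,|\mathrm dp_\theta(z)|.$$
Integrating over $\mathcal C$ with the area formula yields
$$|V_\varepsilon|\le|Z|(5d)^{m+1}\int_0^1\min\Big\{e^\kappa,\frac{H\varepsilon}{s}\Big\}\,ds\le|Z|(5d)^{m+1}H\varepsilon\,\big(1+\kappa+\log^+(1/\varepsilon)\big).$$
In the last step we split the integral at $s=e^{-\kappa}\min\{1,\varepsilon\}$.

Theorem 2 therefore holds with $M=(2|Z|mD)^{O(m)}$, provided that $\kappa$ is replaced by $\kappa+\log^+(1/\varepsilon)$ in the length bound. The derivation of (7) uses only scales $\eta\ge\varepsilon$, so (7) holds with the same replacement. Apply it at the threshold $\varepsilon/(\kappa H)$, and use Lemma 1 together with $R\le D\sqrt m$. This proves Theorem 4. ∎
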